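# The Price of Grading: A Nearly Tight Bound on the Observations Needed by Possibilistic Deduction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A necessity-valued knowledge base is applied to a situation whose atoms must be observed one at a time. Suppose that its weights lie on a scale with $L$ levels, and that classical deduction from any one level cut can be settled by $d$ observations. The certainty degree of the conclusion can then be found with $O(dm)$ observations, where $m=\min(d,\lfloor\log L\rfloor)$. We prove that this bound is optimal in the worst case, up to a factor $m^{o(1)}$ as $m$ grows. The lower bound is unconditional and holds for randomized procedures. It already applies to deciding which of two opposite conclusions survives a partial inconsistency. Only observations are counted, and the size of the base is unrestricted. In particular, a total function may need $d^{2-o(1)}$ queries although each of its thresholds is decided by $d$ queries, and the exponent 2 is the largest possible.

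## 1 INTRODUCTION

In possibilistic logic a knowledge base describes a fuzzy set of interpretations. Its level cuts are classical theories, and a conclusion is as certain as the highest cut that entails it. Lang, Dubois and Prade (1991) developed this semantics for partially inconsistent bases and proved completeness results for weighted resolution. They concluded that classical proof methods retain their power when degrees are introduced. This leaves a quantitative question: how much more does it cost to find a degree than to solve the classical problem at one level?

The usual answer reduces possibilistic deduction to classical tests (Hollunder, 1994) and organizes them by dichotomy, so that about $\log L$ tests suffice on a scale with $L$ levels (Lang, 2000). But these tests concern nested parts of one base, applied to the same data, and one would expect them to share most of their work. For several bottleneck problems they do, and the logarithmic factor almost disappears (Gabow and Tarjan, 1988; see also Andersson, 2008). Counting calls to a prover cannot tell whether such sharing is always possible.

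This paper settles the question, up to a lower-order factor, when the cost is the number of atoms observed. If each classical test costs $d$, then $d\min(d,\lceil\log L\rceil)$ observations suffice. Our main result, Proposition 3, shows that some bases need nearly that many. Thus almost no sharing can be guaranteed until the cost has been squared.

The closest earlier results belong to query complexity. Göös, Pitassi and Watson (2015) separated decision trees from partitions into subcubes. Ambainis, Kokainis and Kothari (2016) made the separation nearly quadratic, even for randomized trees, by iterating the "cheat sheets" of Aaronson, Ben-David and Kothari (2016). Our result implies such a separation with an additional property: the classes of the partition are linearly ordered, and *every initial segment is recognized by a shallow decision tree*. We borrow from these papers the sheets holding certificates, the board with a single valid square, and the plan of alternating two operations. The new operation shortens certificates while keeping all thresholds easy. It rests on an encoding of bits that uses Shamir's (1979) secret sharing.

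Section 2 defines the cost, gives the upper bound and treats fixed scales. Section 3 proves the main result. The encoding is constructed in the Annex. Logarithms are in base 2.

## 2 THE COST OF A DEGREE

### 2.1 LANGUAGE AND OBSERVATIONS

Let $\mathcal F$ be a finite set of necessity-valued propositional formulas $(\varphi\ (N\ \alpha))$. The weights belong to a scale of $L$ numbers in $[0,1]$, including 0 and 1. The *cut* $\mathcal F_\theta$ is the set of classical formulas whose weight is at least $\theta$.

Some atoms $x_1,\dots,x_n$ are *observable*. A *situation* $x\in\{0,1\}^n$ is identified with its $n$ literals, which are added to $\mathcal F$ with valuation $(N\ 1)$. The certainty degree of $\varphi$ is
$$v_\varphi(x)=\max\{\theta\in(0,1] : \mathcal F_\theta\cup x\models\varphi\},$$
or 0 if there is no such $\theta$. When it is positive, $(N\ v_\varphi(x))$ is the best valuation with which $\varphi$ follows (Lang et al., 1991; Hollunder, 1994). The inconsistency degree is given by $v_\bot(x)$. We call $\varphi$ a *non-trivial consequence* if $v_\varphi(x)>v_\bot(x)$.

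A procedure knows $\mathcal F$ and asks adaptively for values of observable atoms. Its cost is its worst-case number of *questions*; computation is free. A function $G$ from $\{0,1\}^n$ to a finite chain has *threshold cost* at most $d$ if, for each $t$, some deterministic procedure decides whether $G(x)\ge t$ with $d$ questions. For $G=v_\varphi$, these are exactly the classical entailment tests on the cuts.

Every such $G$ with values in the scale is an inconsistency degree. For each $\theta>0$ and each accepting branch of the procedure for $G\ge\theta$, let $c$ be the conjunction of the answers, and include the clause $(\neg c\ (N\ \theta))$. Then $v_\bot=G$.

A *certificate* for $G$ is a partial assignment on whose completions $G$ is constant. If the threshold cost is at most $d$, every $x$ satisfies a certificate with at most $2d$ variables: take its branches in the tests $G\ge t$ and $G>t$, where $t=G(x)$.

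Example: let $\mathcal F=\{(\neg x_i\ (N\ i/d)) : 1\le i\le d\}$. The lowest non-zero cut needs $d$ questions, and the same questions give $v_\bot$. Here the degrees cost nothing extra.

### 2.2 AN UPPER BOUND

The quadratic part of the next bound adapts the certificate argument of Blum and Impagliazzo (1987).

**Proposition 1.** A function with at most $L$ values and threshold cost at most $d$ can be evaluated deterministically with $d\min(d,\lceil\log L\rceil)$ questions.

*Proof.* Dichotomy gives $d\lceil\log L\rceil$. For the other bound, proceed in rounds. Let $a$ and $b$ be the least and greatest values compatible with the answers so far. If $a<b$, choose a compatible input of value $b$, and ask for the variables on its branch in the test $G\ge b$.

Suppose that round $d+1$ begins, with least compatible value $a$. Take a compatible input of value $a$, and let $B$ be its branch in the test $G>a$. Each of the $d+1$ chosen branches implies $G>a$, so it contradicts $B$ on some variable. That variable was unknown before the corresponding round, since both inputs agree with the earlier answers, and it is known afterwards. Hence $B$ has $d+1$ distinct variables, a contradiction. ∎

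### 2.3 THE CASE OF A FIXED SCALE

On a fixed scale, even the constant in deterministic dichotomy is optimal. The proof introduces *sheets*: groups of input variables that may encode information about the rest of the input. An all-zero sheet encodes nothing, and a malformed sheet is never accepted.

**Proposition 2.** For every $L\ge2$ and $\varepsilon>0$, there are $d\ge 1$ and a function with $L$ values and threshold cost at most $d$ whose deterministic evaluation needs $(\lceil\log L\rceil-\varepsilon)d$ questions.

*Proof.* Let $s$ be large. There are $L-1$ storeys, each with $s$ Boolean matrices of size $s\times s$ and $2^s$ sheets. A matrix yields the bit 1 if it has a row of ones, and 0 otherwise. The $s$ bits of storey $t$ form an address $a_t$. A *record* of this storey gives $a_t$ and justifies each bit, by naming a row of ones or a zero in each row. It has $O(s^2\log s)$ bits and is checked with $s^2$ questions.

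Storey $t$ is *sound* if its sheet $a_t$ contains correct records of storeys $1,\dots,t$, and for each $u<t$ the sheet $a_u$ of storey $u$ contains the first $u$ of these records. All storeys below a sound one are sound. Let $G$ be the number of sound storeys. Its threshold cost is at most $d=s^3+O(L^2s^2\log s)$.

It suffices to consider procedures asking at most $Ls^3$ questions. Put $h=\lceil\log(Ls^3+1)\rceil$. An adversary maintains an interval $[a,b]$, initially $[0,L-1]$. Storeys up to $a$ are fixed and sound, and storeys above $b$ have zero sheets. In the remaining, pending storeys, it answers 0 on sheets. On matrices it answers 1, except for the last unread entry of a row, where it answers 0. A matrix thus remains undetermined until it is completely read.

When $s-h$ matrices of a pending storey $t$ have been completely read, the adversary keeps the larger of $[a,t-1]$ and $[t,b]$. In the second case it makes storeys $a+1,\dots,t$ sound. This is possible because each still has at least $2^h$ possible addresses, one of which has an untouched sheet.

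For the same reason, both $a$ and $b$ remain possible values throughout. So at least $\lceil\log L\rceil$ such decisions occur. They concern distinct storeys, and each costs $(s-h)s^2=(1-o(1))d$ questions. ∎

## 3 THE LOWER BOUND ON ARBITRARY SCALES

### 3.1 STATEMENT AND PLAN

**Proposition 3** (*main result*). There are constants $c$ and $m_0$ with the following property. Let $m=\min(d,\lfloor\log L\rfloor)\ge m_0$. On any scale with $L$ levels there is a base of necessity-valued clauses, over observable atoms and one further atom $g$, such that:

(i) $v_g$, $v_{\neg g}$ and $v_\bot$ have threshold cost at most $d$;

(ii) any randomized procedure that decides whether $g$ is a non-trivial consequence, with error at most $1/3$ in every situation, has cost at least
$$d\,m\,2^{-c\sqrt{\log m\,\log\log m}}.$$

The same bound holds for computing the inconsistency degree.

By Proposition 1, condition (i) allows both tasks to be done with $O(dm)$ questions.

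The proof alternates two operations. *Chaining* forces a procedure to solve many problems in succession. A threshold test, which is given a candidate answer, merely checks certificates for all but one of them. Chaining makes certificates longer, which limits its use. *Compression* makes each variable expensive to read while barely lengthening the certificates, so that chaining can be applied again.

From now on $m$ is sufficiently large, and implied constants are absolute. Put
$$\xi=\sqrt{\log m\,\log\log m},\qquad q=2^{\lceil\xi\rceil},\qquad p=4\lceil\log m\rceil,\qquad K=2^p.$$
Then $64\le p\le q\le m$ and $K\ge m^4$.

A *puzzle* consists of:

- a total function $G:\{0,1\}^n\to\Lambda$, where $\Lambda$ is a finite chain;
- a map $\kappa:\Lambda\to\{1,\dots,K\}$;
- a distribution $\mu$ on inputs under which the *key* $\kappa(G(x))$ is uniform.

Consider randomized procedures that ask at most $E$ questions about $x\sim\mu$ and then list at most $m^2$ keys. The puzzle is *$(E,\varepsilon)$-hard* if every such procedure lists the true key with probability at most $\varepsilon$. Threshold cost always refers to all inputs, not just those in the support of $\mu$.

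### 3.2 CHAINING

**Proposition 4.** Suppose that a puzzle has at most $2^{p^5}$ variables and threshold cost at most $\tau$, and is $(E,1/2)$-hard for an integer $1\le E<m^2$. Suppose that every input in its support satisfies a certificate with at most $C\ge1$ variables. Then there is a $(qE/4,1/4)$-hard puzzle with values in $\Lambda^q$ and threshold cost $2\tau+O(p^5qC)$. The number of variables grows by a factor $2^{O(p)}$.

*Proof.*

i) *The function.* There is one *station* of rank 1, and there are $K$ stations of each rank $2,\dots,q$, indexed by keys. Each holds an input for $G$. Each station of rank less than $q$ also holds $K$ sheets, indexed by keys. A sheet can encode a partial assignment of at most $C$ variables.

Start at rank 1. At the current station, of rank $i$, let $\lambda_i$ be the value of $G$ on its input. If $i<q$ and its sheet $\kappa(\lambda_i)$ holds a certificate satisfied by this input, move to station $\kappa(\lambda_i)$ of the next rank. Otherwise stop, and set any remaining coordinates to $\min\Lambda$. The new value is $(\lambda_1,\dots,\lambda_q)$, ordered lexicographically. Its key is $\kappa(\lambda_q)$.

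ii) *Thresholds.* To compare this value with $(t_1,\dots,t_q)$, read sheet $\kappa(t_i)$ at the current station. If it holds a satisfied certificate for the value $t_i$, then $\lambda_i=t_i$ and we move on. This costs $O(p^5C)$ per station.

At the first failure, or at rank $q$, compare $\lambda_i$ with $t_i$ by two threshold tests. If they differ, the comparison is settled. If they agree, either $i=q$ or the definition of the function stops at this station. In both cases the whole value is known.

iii) *Hardness.* Draw $x^1,\dots,x^q$ independently from $\mu$, with keys $k_1,\dots,k_q$. Place $x^1$ at rank 1 and $x^{i+1}$ in station $k_i$ of rank $i+1$. For $i<q$, write a certificate of $x^i$ on sheet $k_i$ of its station. Set everything else to 0. The key $k_q$ is uniform.

Run a procedure with $Q\le qE/4$ questions in stages. During stage $i$, the inputs $x^1,\dots,x^{i-1}$ are known. A question *names* $k$ if it concerns sheet $k$ of the current station, or station $k$ of rank $i+1$. A question naming $k_i$ ends the stage: $x^i$ is revealed, and the question is passed to stage $i+1$. Questions on ranks above $i+1$ receive 0. All other questions are answered truthfully.

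An answer on a rank $j>i+1$ can be false only if the station has index $k_{j-1}$. This key is independent of the run so far. So some answer is false with probability at most $Q/K$.

Call a stage $i<q$ *short* if it ends with at most $E$ questions answered in it. Call stage $q$ short if it contains at most $E$ questions and the final list contains $k_q$. The past of stage $i$ is independent of $x^i$. A short stage lists $k_i$ among at most $m^2$ keys after at most $E$ questions on $x^i$. Its conditional probability is therefore at most $1/2$.

A successful run completes all stages, and at least $3q/4$ of them are short. By comparison with independent fair coins, this has probability at most $e^{-q/8}$. Finally, $e^{-q/8}+Q/K\le1/4$. ∎

### 3.3 AN ENCODING OF BITS

**Proposition 5.** There exist:

- a decoding map from *blocks* of $O(p^2q)$ bits to $\{0,1\}$;
- a set of $2^{O(p^3)}$ *tickets*, each consisting of a value in $\{0,1\}$ and a condition on $O(p^3)$ fixed bits of a block;
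- a random encoding of each bit as a block.

They have the following properties.

(a) In every block, fewer than $10p^2q$ tickets hold whose value differs from the decoded value.

(b) In every encoding of $b$, at least $K$ tickets of value $b$ hold.

(c) Let bits $x_1,\dots,x_n$ be encoded independently. A procedure asking at most $Q$ questions about the blocks can be simulated exactly while asking, on average, for at most $2Q/q$ of the $x_i$.

The proof is in the Annex. The contrast between (a) and (b) is what matters below. One can afford to follow up every ticket that contradicts a block, whereas the tickets that agree with an encoded bit are too numerous to search.

### 3.4 COMPRESSION

**Proposition 6.** Suppose that a puzzle has at most $2^{p^5}$ variables and threshold cost at most $\tau\le m$, and is $(E,1/4)$-hard, where $E$ and $\tau$ are positive integers with $qE\le\tau^2$. Then there is a $(qE/64,1/2)$-hard puzzle with the same $\Lambda$ and $\kappa$, and threshold cost $O(p^5q\tau)$. Every input in its support satisfies a certificate with $O(p^5\tau)$ variables. The number of variables grows by a factor $2^{O(p^3)}$.

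*Proof.*

i) *The function.* The new input contains:

- a block $z_i$ for each old variable $x_i$;
- a $\tau\times\tau$ *board*, each square of which has a sheet and a flag equal to *empty*, *stop* or *claim*;
- for each $i$ and each ticket $T$, a *pointer* $(i,T)$ that can name a square.

A sheet can encode a column number for each row, together with at most $2\tau$ triples $(i,b,T)$. A square is *valid* if:

1. its flag is *claim*, the other squares of its row are *empty*, and in every other row the square indicated by its sheet is flagged *stop*;
2. the assignments $x_i=b$ listed on its sheet form a certificate for $G$;
3. for each listed triple, $T$ has value $b$ and holds in $z_i$, and pointer $(i,T)$ names this square.

Validity is checked with $O(p^5\tau)$ questions.

Given two distinct squares, $O(p)$ questions show that one of them violates condition 1. Read their flags, and discard a square not flagged *claim*. If both are flagged *claim* and share a row, discard both. If they lie in different rows, read the column that the first sheet indicates in the second square's row, and read the flag there. If it is *stop*, discard the second square; otherwise discard the first. Call this a *duel*. In particular, at most one square is valid.

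If a valid square exists, let $G'$ be the value forced by its certificate. Otherwise let $G'$ be the value of $G$ on the decoded blocks. This defines a total function. The variables read in checking a valid square form a certificate for it.

ii) *Thresholds.* To decide whether $G'\ge t$, run the test for $G\ge t$ on the decoded blocks. It reads at most $\tau$ blocks. For each block read, list the tickets that hold in it and have the opposite value, and read their pointers. By (a), this gives $O(p^2q\tau)$ squares.

Remove repetitions, use duels until at most one square remains, and check it. If it is valid, answer according to its certificate. Otherwise keep the verdict of the old test. The cost is $O(p^5q\tau)$.

The answer is right if no square is valid. It is also right if a valid square was listed, since that square survives every duel. Suppose finally that a valid square was not listed. By condition 3, its certificate agrees with the decoded value of every block read. This certificate and the branch of the old test then have a common completion. So the old verdict is right for the certified value.

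iii) *The distribution.* Draw $x\sim\mu$, encode its bits independently, and choose a certificate satisfied by $x$ with at most $2\tau$ variables. For each of these variables, choose $T_i$ uniformly among the tickets of value $x_i$ that hold in $z_i$.

Independently, mark a uniformly random square in each row of the board, and choose one of the marked squares uniformly as *special*. Flag it *claim*, flag the other marked squares *stop*, and leave the rest *empty*. Fill its sheet with the marked columns and the triples $(i,x_i,T_i)$. Make the pointers $(i,T_i)$ name it. All other pointers and sheets are zero.

The special square is valid. Hence $G'=G(x)$, the key is uniform, and the required short certificate exists.

iv) *Hardness.* Consider a procedure with $Q=qE/64$ questions. Define the *blank input* to have the same blocks and marks, with all pointers and sheets zero and every marked square flagged *stop*. The procedure behaves identically on the two inputs unless, on the blank input, it touches a chosen pointer or the special square.

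Given $x$ and the blank input, each $T_i$ is uniform among at least $K$ tickets, by (b). So a chosen pointer is touched with probability at most $Q/K\le1/64$.

The expected number of marked squares touched is at most $4Q/\tau$. Indeed, while fewer than $\tau/2$ squares of a row have been touched, a new one is marked with conditional probability at most $2/\tau$. Moreover, at most $2Q/\tau$ rows have $\tau/2$ squares touched. The special row is independent of the blank input. So the special square is touched with probability at most $4Q/\tau^2\le1/16$.

By (c), the run on the blank input can be simulated with an average of at most $2Q/q=E/32$ questions about $x$. Abort the simulation if it needs more than $E$, which has probability at most $1/32$. The truncated simulation lists the key with probability at most $1/4$.

The total probability of success is at most $1/64+1/16+1/32+1/4<1/2$. ∎

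### 3.5 PROOF OF PROPOSITION 3

i) *Iteration.* Start with $p$ uniform bits, whose binary value serves as both the value and the key. This puzzle has threshold cost at most $q$. It is $(1,1/4)$-hard, since $2m^2/K\le1/4$.

A round consists of Proposition 6 followed by Proposition 4. After $j$ rounds the puzzle has threshold cost at most $\tau_j$ and is $(E_j,1/4)$-hard, where
$$\tau_j=q\,(p^{11}q)^j,\qquad E_j=(q^2/256)^j,\qquad \log|\Lambda|=p\,q^j\le\tau_j .$$
Take the largest $j$ with $\tau_j\le m/3$.

The hypotheses hold in every round. The numbers $E_i$ and $qE_i/64$ are integers, and $qE_i\le\tau_i^2<m^2$. Also $j<p$, so the number of variables never exceeds $2^{O(p^4)}\le2^{p^5}$.

Write $\tau=\tau_j$ and $E=E_j$. Since $j\le(\log m)/\xi$, both $q$ and $p^{j+1}$ are $2^{O(\xi)}$. Maximality of $j$ gives $q^j\ge m\,2^{-O(\xi)}$. Hence
$$E/\tau\ \ge\ m\,2^{-O(\xi)}. \tag{1}$$

ii) *A yes-or-no question.* Identify $\Lambda$ with $\{0,\dots,|\Lambda|-1\}$. Add variables $y_1,\dots,y_K$, let $b=y_{\kappa(G)}$, and put
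$$G_1=3G+1+2b,\qquad G_0=3G+2.$$
Then $\min(G_0,G_1)=3G+1+b$. Every non-constant threshold of these three functions has one of the forms
$$G\ge t,\qquad\text{or}\qquad G>t\ \vee\ (G\ge t\wedge y_{\kappa(t)}=1).$$
It therefore costs at most $2\tau+1$.

Draw the $y_k$ uniformly and independently. A procedure with $E\le m^2$ questions reads $y_{\kappa(G)}$ with probability at most $1/4$. Otherwise, simulating the $y_k$ by coins and listing the indices read would contradict hardness. When that variable is not read, $b$ remains uniform. So the procedure finds $b$ with probability at most $5/8<2/3$.

iii) *Reaching threshold cost $d$.* Replace each variable by the parity of $s=\lfloor d/(2\tau+1)\rfloor\ge d/(6\tau)$ new variables. All the thresholds now cost at most $d$. Draw each group uniformly subject to its parity. Questions on a group can be answered by coins until its last variable is requested. Thus $sE$ new questions are simulated by $E$ old ones, and finding $b$ with error at most $1/3$ costs more than
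$$sE\ \ge\ \frac{dE}{6\tau}\ \ge\ d\,m\,2^{-O(\xi)},$$
by (1).

iv) *The base.* We have $3|\Lambda|+1\le2^m\le L$. Identify $0,\dots,3|\Lambda|$ with the lowest levels of the scale. For each $\theta>0$, include the clause $(\neg c\vee g\ (N\ \theta))$ for every accepting branch $c$ of the test $G_1\ge\theta$. Likewise include $(\neg c\vee\neg g\ (N\ \theta))$ for every accepting branch of the test $G_0\ge\theta$.

Then $v_g=G_1$, $v_{\neg g}=G_0$ and $v_\bot=\min(G_0,G_1)$, which proves (i). The atom $g$ is a non-trivial consequence exactly when $b=1$. The inconsistency degree $3G+1+b$ also determines $b$. This proves (ii) and the last assertion. ∎

## CONCLUSION

When observations are the resource, the worst-case price of passing from classical cuts to degrees is a factor $\min(d,\log L)^{1-o(1)}$. For deterministic procedures on a fixed scale it approaches $\lceil\log L\rceil$ exactly. The completeness of weighted resolution therefore carries no general guarantee that degrees are obtained at classical cost. Apart from its logical reading, the result determines the exponent relating optimization to decision for total functions in the query model.

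Several questions remain open. The factor $2^{O(\xi)}$ may be an artefact of the iteration. Our bases are very large and depend on a non-explicit encoding. Some of this size is unavoidable, since by Proposition 1 a gap of $k$ requires about $2^k$ distinct weights. Finally, the functions constructed are not monotone in the observations. The proof thus does not cover the variant in which only the weights of the formulas are unknown and must be elicited.

### References

S. Aaronson, S. Ben-David, and R. Kothari (2016). Separations in query complexity using cheat sheets. *Proc. 48th ACM Symp. on Theory of Computing*.

A. Ambainis, M. Kokainis, and R. Kothari (2016). Nearly optimal separations between communication (or query) complexity and partitions. *Proc. 31st Conf. on Computational Complexity*.

D. Andersson (2008). Solving min-max problems with applications to games. arXiv:0801.4130.

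M. Blum, and R. Impagliazzo (1987). Generic oracles and oracle classes. *Proc. 28th IEEE Symp. on Foundations of Computer Science*.

H.N. Gabow, and R.E. Tarjan (1988). Algorithms for two bottleneck optimization problems. *Journal of Algorithms* 9:411-417.

M. Göös, T. Pitassi, and T. Watson (2015). Deterministic communication vs. partition number. *Proc. 56th IEEE Symp. on Foundations of Computer Science*.

B. Hollunder (1994). An alternative proof method for possibilistic logic and its application to terminological logics. *Proc. 10th Conf. on Uncertainty in Artificial Intelligence*. arXiv:1302.6819.

J. Lang (2000). Possibilistic logic: complexity and algorithms. In *Handbook of Defeasible Reasoning and Uncertainty Management Systems*, Vol. 5. Dordrecht: Kluwer.

J. Lang, D. Dubois, and H. Prade (1991). A logic of graded possibility and certainty coping with partial inconsistency. *Proc. 7th Conf. on Uncertainty in Artificial Intelligence*.

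A. Shamir (1979). How to share a secret. *Communications of the ACM* 22:612-613.

**Annex: Proposition 5**

*Blocks and checks.* Let $\mathbb F$ be the field with $2^{30p}$ elements, and fix $8p$ distinct points of it. A *codeword* is the list of values at these points of a polynomial of degree less than $p$. A block consists of $8pq$ *cells*, each holding an element of $\mathbb F$. It has $240p^2q$ bits.

A *check* is a pair $(b,S)$, where $b\in\{0,1\}$ is its value and $S$ is a sequence of $8p$ distinct cells. Since $8pq\le2^p$, there are fewer than $2^{9p^2}$ checks. Give each check an independent uniform *mask* in $\mathbb F^{8p}$. A block *satisfies* $(b,S)$ if its contents on $S$, minus the mask, form a codeword.

For a fixed block these events are independent, and each has probability $|\mathbb F|^{-7p}=2^{-210p^2}$. The probability that some block satisfies $5q/4$ checks is therefore at most
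$$2^{240p^2q}\cdot2^{(9-210)p^2\cdot5q/4}<1.$$
Fix masks for which no block does. Decode a block as the value having more satisfied checks, with 0 in case of a tie. The opposite value then has fewer than $5q/8$ satisfied checks.

*Tickets.* Consider all sequences of $4p$ checks of a common value, repetitions allowed. Declare each a ticket independently with probability $(5q/8)^{-4p}$. A ticket *holds* if all its checks are satisfied, which is a condition on $O(p^3)$ bits. There are at most $2^{36p^3}$ tickets.

From a set of at most $5q/8$ checks, the expected number of tickets that can be formed is at most 1. The probability of at least $10p^2q$ tickets is thus at most $1/(10p^2q)!\le2^{-10p^2q}$.

From a set of $q$ checks of a common value, the expected number is $(8/5)^{4p}\ge6^p\ge2K$. By Chernoff's bound, the probability of fewer than $K$ tickets is at most $\exp(-6^p/8)$.

There are at most $2^{9p^2q}$ sets of at most $q$ checks, and $q\le2^{p/4}$. A union bound gives a choice of tickets for which neither bad event occurs for any set. Fix such a choice. This proves (a).

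*Encoding.* To encode $b$, partition the cells uniformly at random into $q$ sequences $S_1,\dots,S_q$ of length $8p$. On each $S_j$, write the mask of $(b,S_j)$ plus an independent uniform codeword. The block satisfies $q$ checks of value $b$. This proves (b).

*Simulation.* For each block, draw the partition in advance. Reveal a whole cell whenever one of its bits is requested. As long as at most $p$ cells of each $S_j$ have been requested, give them independent uniform contents. When a $(p+1)$-th cell of some $S_j$ is requested, ask for the encoded bit $x_i$. Then draw all the codewords of that block conditionally on the cells already revealed. Any $p$ coordinates of a uniform codeword are independent and uniform, so this simulation is exact.

At most $Q/q$ blocks have more than $q$ cells requested. It remains to bound the probability that $x_i$ is asked within the first $q$ distinct cells requested from its block.

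Compare with the run in which this block receives uniform answers throughout. The two runs agree until $x_i$ is asked. In the comparison run, the requested cells are independent of the block's partition. A fixed set of at most $q$ cells meets a given $S_j$ in at least $p$ cells with probability at most
$$\binom{8p}{p}(8p)^{-p}\le\frac1{p!}\le\frac1{q^2}.$$
So the event in question has probability at most $1/q$ times the probability that the block is touched. At most $Q$ blocks are touched, and these events contribute at most $Q/q$ in expectation. The total is at most $2Q/q$, which proves (c). ∎
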